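\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ep}{\epsilon}
\newcommand{\ph}{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{A statistical characterization of distributions\\ with a Gaussian component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a sample of size $n$ from a pair $(X,Y)$, we study the following property: each sample mean is independent of the residuals of the other coordinate. It is proved that an arbitrary $X$ has a Gaussian component iff it can be paired with a sub-Gaussian $Y$, not independent of it, so that the property holds for all $n$. If $X$ is sub-Gaussian or has a log-concave density, one may instead require $Y$ to be distributed as $X$, and a single $n\geq3$ suffices.

The proofs solve, for two classes of marginals, the Kagan--Klebanov problem of describing the characteristic functions $f,g$ for which $f(s)g(t)e^{-cst}$ is a characteristic function for some $c\neq0$. For sub-Gaussian marginals the condition is that both have Gaussian components. For a class of densities containing the log-concave and Student ones, it is an inequality between their analytic continuations. The Gaussian scale of the tails is sharp: for every non-decreasing $\omega(x)=o(x^2)$ there is an example with $f=g$, $Ee^{\omega(|X|)}<\infty$ and no Gaussian component.
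\end{abstract}

\section{Introduction and a preliminary lemma}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, with sample means $\bar X,\bar Y$. We are concerned with the property
\be\label{ind}
\begin{aligned}
&\bar X\ \text{is independent of}\ (Y_1-\bar Y,\ldots,Y_n-\bar Y),\\
&\bar Y\ \text{is independent of}\ (X_1-\bar X,\ldots,X_n-\bar X).
\end{aligned}
\ee
It holds trivially if $X$ and $Y$ are independent. At the other extreme, $Y=X$, it is a classical characterization of the Gaussian law. By the KLR-theorem (Kagan {\it et al.} (1965), (1973, Ch.~5)), for $n\geq3$ and $E|X|<\infty$ constancy of regression may then replace independence. We show that between these extremes (\ref{ind}) detects a {\it Gaussian component}, that is, an equality in distribution $X\cong U+\xi$ with $\xi$ non-degenerate Gaussian and independent of $U$.

Kagan (2019) asked for statistical properties that characterize the distributions with a Gaussian component. He gave two regression relations of this kind for a pair of independent samples. In both, the second sample has to come from the unknown factor $U$ itself. This factor does not appear in (\ref{ind}). Gaussian components also enter the identifiability condition of Reiers{\o}l (1950) and the comparison of location experiments (see Torgersen (1991)). Klebanov {\it et al.} (2015) gave a criterion for symmetric infinitely divisible laws.

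Let $f(s)$, $g(t)$, $h(s,t)$ be the characteristic functions of $X$, $Y$, $(X,Y)$. Property (\ref{ind}) leads to the relation
\be\label{gl}
h(s,t)=f(s)g(t)e^{-cst}.
\ee
Call a real $c$ {\it admissible} for $(f,g)$ if the right side of (\ref{gl}) is a characteristic function. Kagan and Klebanov (2010) studied these distributions, related them to Gaussian components, and left open the description of the pairs $(f,g)$ that occur. Bar-Lev and Kagan (2009) had considered the related property that uncorrelated linear forms in the $X_i$ and in the $Y_i$ are independent. Relation (\ref{gl}) is also the basic case of the $Q$-independence of Kagan and Sz\'ekely (2016), in which the exponent is a polynomial. Il'inskii (2018) described the possible polynomials; our concern is with the possible marginals.

Let $\gamma(X)$ be the largest $v\geq0$ such that $f(s)e^{vs^2/2}$ is a characteristic function. Thus $X$ has a Gaussian component iff $\gamma(X)>0$. Correlating the Gaussian components of $X$ and $Y$, as Kagan and Klebanov did, shows that
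\be\label{suff}
c\ \text{is admissible whenever}\ c^2\leq\gamma(X)\gamma(Y).
\ee
The difficulty is in the converse direction. We determine the pairs with a non-zero admissible $c$ when both marginals have light tails (Theorem 1) and when both have densities of a regular shape (Theorem 2). These results give the characterization of Gaussian components (Theorem 3). Theorem 4 shows that the tail condition is sharp. We do not describe the pairs $(f,g)$ in complete generality.

\begin{lemma}
Relation (\ref{gl}) implies (\ref{ind}) for every $n$. Conversely, let $g$ vanish on no interval. Then (\ref{gl}) holds for some real $c$ if either (\ref{ind}) holds for all $n$, or it holds for one $n\geq3$ and $f$ vanishes on no interval.
\end{lemma}
{\it Proof of Lemma 1}. The first line of (\ref{ind}) means that
\be\label{fe}
\prod_1^n h(s,t_j)=f(s)^n\prod_1^n g(t_j)\quad\text{whenever}\quad\sum_1^n t_j=0,
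\ee
and the second line is the symmetric relation. Both follow from (\ref{gl}).

Conversely, put $Q=h/(fg)$ where $fg\neq0$. Taking all but two, and then all but three, of the $t_j$ equal to zero in (\ref{fe}) gives
\[Q(s,t_1+t_2)=Q(s,t_1)Q(s,t_2)\]
whenever the three terms are defined. The same holds in the first argument. Near the origin $\log Q$ is therefore continuous and additive in each variable. Hence $Q=e^{-cst}$ for $|s|,|t|<\ep$, and $c$ is real because $Q(-s,-t)=\overline{Q(s,t)}$.

Every point of the dense set $\{g\neq0\}$ can be reached from $0$ within this set by steps shorter than $\ep$. So (\ref{gl}) holds for $|s|<\ep$ and $g(t)\neq0$. If $\{f\neq0\}$ is dense, the same argument in $s$ and continuity prove (\ref{gl}). If instead (\ref{ind}) holds for all $n$, apply the relation symmetric to (\ref{fe}) with $s_1=s$ and $s_2=\ldots=s_n=-s/(n-1)$. For large $n$ this gives (\ref{gl}) at every $(s,t)$ with $g(t)\neq0$, hence everywhere. $\Box$

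\section{The main results}

Write $\ph_T$ for the centered Gaussian density with variance $T$, and $\hat K(s)=\int e^{isw}K(w)\,dw$. Set
\[\kappa(Y)=\limsup_{y\to\infty}\frac{-2\log P(|Y|>y)}{y^2}\in[0,\infty].\]
We say that $Y$ has {\it light tails} if $\kappa(Y)>0$. This holds if $Y$ is {\it sub-Gaussian}, that is, $Ee^{\lambda Y^2}<\infty$ for some $\lambda>0$.

\begin{theorem}
If $c\neq0$ is admissible for $(f,g)$, then
\be\label{main}
\gamma(X)\geq c^2\kappa(Y).
\ee
In particular, if $X$ and $Y$ have light tails, a non-zero admissible $c$ exists iff both have Gaussian components.
\end{theorem}
{\it Proof of Theorem 1}. Let $(X,Y)$ satisfy (\ref{gl}). A function $\psi(y)=e^{-\alpha y^2+\beta y}$ with $\alpha>0$ and complex $\beta$ can be written, for all complex $y$, as $\int e^{ity}\psi_0(t)\,dt$ with $\psi_0$ of Gaussian decay. Integrating (\ref{gl}) against $\psi_0(t)$ gives
\be\label{shift}
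E\{e^{isX}\psi(Y)\}=f(s)\,E\{\psi(Y+ics)\}.
\ee
We may assume $\kappa(Y)>0$. Fix $0<\lambda<\kappa'<\kappa(Y)$. Choose $\ep>0$ and then $0<\tau<1/\lambda$ so small that
\be\label{small}
\lambda<\ep^2/\tau,\qquad \lambda(1+\ep)^2/(1-\lambda\tau)<\kappa'.
\ee
Apply (\ref{shift}) to $\psi(y)=e^{\lambda y^2/2-i\lambda csy}\ph_\tau(y-m)$ and integrate over $|m|\leq R$. With $\Psi_R(z)=\int_{-R}^R\ph_\tau(z-m)\,dm$, the result is
\be\label{rew}
E\{e^{is(X-\lambda cY)}e^{\lambda Y^2/2}\Psi_R(Y)\}
=f(s)e^{\lambda c^2s^2/2}\,E\{e^{\lambda Y^2/2}\Psi_R(Y+ics)\}.
\ee
After division by the finite number $N_R=E\{e^{\lambda Y^2/2}\Psi_R(Y)\}$, the left side is a characteristic function of $s$. Note that $N_R\geq E\Psi_R(Y)\to1$ as $R\to\infty$.

Since $\Psi_R'(z)=\ph_\tau(z+R)-\ph_\tau(z-R)$, for real $y,v$ one has
\[|\Psi_R(y+iv)-\Psi_R(y)|\leq2|v|e^{v^2/(2\tau)}\ph_\tau(|y|-R).\]
Take $y_k\to\infty$ with $P(|Y|>y_k)\leq e^{-\kappa'y_k^2/2}$, and $R=(1+\ep)y_k$. The maximum in $y$ of $\lambda y^2-(y-R)^2/\tau$ is $\lambda R^2/(1-\lambda\tau)$. Treating $|Y|\leq y_k$ and $|Y|>y_k$ separately, we get
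\[
E\,e^{\lambda Y^2/2-(|Y|-R)^2/(2\tau)}
\leq e^{(\lambda-\ep^2/\tau)y_k^2/2}
+\exp\Big\{\Big(\frac{\lambda(1+\ep)^2}{1-\lambda\tau}-\kappa'\Big)\frac{y_k^2}{2}\Big\},
\]
which tends to zero by (\ref{small}). For each $s$, the last expectation in (\ref{rew}) is thus $N_R+o(1)$. By L\'evy's continuity theorem, $f(s)e^{\lambda c^2s^2/2}$ is a characteristic function. This proves (\ref{main}). The second claim follows by symmetry and (\ref{suff}). $\Box$

\medskip
If $Y$ is the sum of a bounded variable and an independent Gaussian one of variance $v>0$, then $\kappa(Y)=1/v$. In this case (\ref{suff}) and (\ref{main}) give, for every $X$, the exact range $c^2\leq v\gamma(X)$.

Kagan and Klebanov allow vectors $X,Y$, with a factor $e^{-s'\Gamma t}$ in (\ref{gl}). If $Ee^{\lambda|Y|^2/2}<\infty$, the identity $Ee^{is'X+z'Y}=f(s)Ee^{z'(Y+i\Gamma's)}$ extends from imaginary to all complex vectors $z$. Substitute $z=Z-i\lambda\Gamma's$ and average over $Z\sim N(0,\lambda I)$:
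\[E\{e^{is'(X-\lambda\Gamma Y)}e^{\lambda|Y|^2/2}\}=f(s)e^{\lambda|\Gamma's|^2/2}Ee^{\lambda|Y|^2/2}.\]
Hence, for sub-Gaussian vectors, some multiple $c\Gamma$ with $c\neq0$ is admissible iff $X$ and $Y$ have Gaussian components with covariance matrices $\ep\Gamma\Gamma'$ and $\ep\Gamma'\Gamma$ for some $\ep>0$. For sufficiency, correlate these components along the singular vectors of $\Gamma$.

\medskip
We turn to marginals whose tails need not be light. Call a density $p$ {\it regular} if there are $L>0$ and $0<\theta<1$ with the following property: for almost every $x$ with $p(x)>0$ there is a real $a=a(x)$ such that
\be\label{reg}
p(x+w)\leq p(x)\exp\{aw+L(1+|w|^\theta)\}\quad\text{for almost all }w.
\ee
Every log-concave density is regular, with $a$ the slope of $\log p$. Every density of exact order $(1+|x|)^{-\alpha}$, such as Student's, is regular with $a=0$. Regularity is preserved by normalized products and by factors bounded away from $0$ and $\infty$. If $p$ is positive and continuous, (\ref{reg}) extends to all $x$ and $w$, because taking $w=\pm1$ shows that $a(x)$ is locally bounded.

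For $r>0$ let $\rho_p(r)$ be the supremum of the $A>0$ such that a version of $p$ extends analytically to the strip $|{\rm Im}\,z|<A$ and satisfies there
\[|p(x+iu)|\leq e^rp(x).\]
Put $\rho_p(r)=0$ if there is no such $A$. This inequality is an analogue, for densities, of the ridge property of characteristic functions (Linnik and Ostrovskii (1977)). If $\rho_p(r)>0$, the analytic version is positive, since a real zero would make it vanish on a vertical segment. Shifting the line of integration gives
\be\label{decay}
|\hat p(s)|\leq\exp\{r-\rho_p(r)|s|\}.
\ee
Fixing $s\neq0$ with $\hat p(s)\neq0$, we see that $\rho_p(r)\leq C(1+r)$. For the standard Gaussian density, $\rho_{\ph_1}(r)=\sqrt{2r}$.

\begin{theorem}
Let $X,Y$ have regular densities $p,q$. The following are equivalent:

(i) some $c\neq0$ is admissible for $(f,g)$;

(ii) every $c$ with $|c|$ small enough is admissible for $(f,g)$;

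(iii) $\liminf_{r\to\infty}\rho_p(r)\rho_q(r)/r>0$.
\end{theorem}

Relation (\ref{gl}) implies $|f(s)g(t)|\leq e^{-|cst|}$, but this says little about the densities where they are small. The necessity of (iii) rests on a pointwise form of that bound. Write $e_j(w)=e^{ijw}$.

\begin{lemma}
Let $c=1$ be admissible for arbitrary characteristic functions $f,g$. Then $X,Y$ have densities $p,q$ with $\rho_p(1)>0$ and $\rho_q(1)>0$. Moreover, for $j,k>0$, $T=k/j$, $S=j/k$ and all real $x,y$,
\be\label{loc}
|p*(e_j\ph_T)(x)|\;|q*(e_k\ph_S)(y)|\leq e^{-jk/2}\,(p*\ph_T)(x)\,(q*\ph_S)(y).
\ee
\end{lemma}
{\it Proof of Lemma 2}. Let $(X,Y)$ satisfy (\ref{gl}), and let $|g(t)|\geq1/e$ for $|t|\leq t_0$. Then $|f(s)|\leq e^{1-t_0|s|}$, so $X$ has a density $p$ analytic in $|{\rm Im}\,z|<t_0$. For $|t|<t_0$, Fourier inversion shows that the complex measure $E\{e^{itY};X\in dx\}$ has density $g(t)p(x-it)$. Its variation is at most the law of $X$, so $|p(x-it)|\leq e\,p(x)$. The argument for $q$ is the same.

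Let $Z$ be standard Gaussian and independent of $(X,Y)$, and put $V=(X+\sqrt T Z,\,Y-\sqrt S Z)$. Since $TS=1$, the characteristic function of $V$ is $f(s)e^{-Ts^2/2}g(t)e^{-St^2/2}$. So $V$ has density $(p*\ph_T)(x)(q*\ph_S)(y)$. The complex measure $E\{e^{i\sqrt{jk}\,Z};V\in\cdot\,\}$ has Fourier transform
\[e^{jk/2}\,f(s)e^{-T(s+j)^2/2}\,g(t)e^{-S(t-k)^2/2},\]
and hence density $e^{jk/2}\{p*(e_j\ph_T)\}(x)\{q*(e_{-k}\ph_S)\}(y)$. Its variation is at most the law of $V$. Replacing $-k$ by $k$ only conjugates the last factor, and (\ref{loc}) follows. $\Box$

\medskip\noindent
{\it Proof of Theorem 2}. We may take the same $L,\theta$ for both densities. Constants $C,C_1,C_2$ depend only on $p$ and $q$, and $C$ may change from line to line. Clearly (ii) implies (i).

\smallskip
{\it (i) implies (iii)}. Replacing $X$ by $X/c$, assume $c=1$. By Lemma 2, $p$ and $q$ are positive and analytic. For real $x$, with $a$ as in (\ref{reg}), put
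\be\label{F}
F(w)=e^{-aw}p(x+w)/p(x),
\ee
and define $G$ in the same way from $q$ and a point $y$. Because $e^{aw}\ph_T(w)=e^{a^2T/2}\ph_T(w-aT)$, inequality (\ref{loc}) remains true with $F,G$ in place of $p,q$.

We decompose $F$ and $G$ into frequency bands of fixed width, a standard device of time-frequency analysis. Introduce the weighted norms
\[\|F\|=\sup_w|F(w)|e^{-L|w|^\theta},\qquad\|K\|_1=\int|K(w)|e^{L|w|^\theta}dw.\]
They satisfy $\|F*K\|\leq\|F\|\,\|K\|_1$ and $\|K*K'\|_1\leq\|K\|_1\|K'\|_1$. Also $\|F\|,\|G\|\leq e^L$ and $\|\ph_T\|_1\leq e^{C(1+T)}$.

There is an even probability density $\sigma$, supported in $[-1/2,1/2]$, with $\|\hat\sigma\|_1<\infty$ (Ingham (1934)). Indeed, for $\theta<\theta'<1$, an infinite convolution of centered uniform densities with lengths proportional to $m^{-1/\theta'}$, $m\geq1$, has $|\hat\sigma(w)|\leq Ce^{-\ep|w|^{\theta'}}$ for some $\ep>0$. Define $K$ and $D$ by
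\[\hat K=\sigma*1_{[-1/2,1/2]},\qquad\hat D=\sigma*\big(s\,1_{[-3/2,3/2]}(s)\big).\]
Then $\|K\|_1$ and $d=\|D\|_1$ are finite, $\hat K$ is supported in $[-1,1]$, and $\hat D(s)=s$ on that interval. Comparing Fourier transforms gives, for real $z$ and $T>0$,
\be\label{K}
K(\cdot+z)=\sum_{m\geq0}\frac{(-iz)^m}{m!}D^{*m}*K,\qquad
K=\ph_T*\sum_{m\geq0}\frac{(T/2)^m}{m!}D^{*2m}*K.
\ee
For integer $j$ put $F_j=F*(e_jK)$ and $G_j=G*(e_jK)$. Since
\[\sum_{|j|\leq N}e_j(w)K(w)=\hat\sigma(w)\frac{\sin(N+1/2)w}{\pi w},\]
Dirichlet's theorem, applied to the smooth integrable function $w\mapsto F(z-w)\hat\sigma(w)$, shows that $\sum_{|j|\leq N}F_j(z)\to F(z)$ for real $z$. By the first identity in (\ref{K}),
\[F_j(z)=e^{ijz}\sum_{m\geq0}\frac{(-iz)^m}{m!}\{F_j*(e_jD)^{*m}\}(0).\]
Thus $F_j$ extends to an entire function, and
\be\label{type}
|F_j(z)|\leq\alpha_je^{(|j|+d)|z|},\qquad\text{where}\quad\alpha_j=\sup_x\|F_j\|=\alpha_{-j}\leq C.
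\ee
The same holds for $G_k$ with $\beta_k=\sup_y\|G_k\|$.

The second identity in (\ref{K}) gives $\|F_j\|\leq e^{C(1+T)}\|F*(e_j\ph_T)\|$, and likewise for $G_k$ and $S$. Combining this with (\ref{loc}) for $F,G$, we find $j_0\geq1$ such that
\be\label{prod}
\alpha_j\beta_k\leq\exp\{-jk/2+C(1+k/j+j/k)\}\leq e^{-jk/4}\qquad(j,k\geq j_0).
\ee
Let $A,B\geq j_0$. At least one of the following statements holds:
\[\alpha_j\leq e^{-2Aj}\ \text{ for all }j\geq16B;\qquad\beta_k\leq e^{-2Bk}\ \text{ for all }k\geq16A.\]
Otherwise some $j\geq16B$ and $k\geq16A$ would satisfy $\alpha_j\beta_k>e^{-2Aj-2Bk}\geq e^{-jk/4}$, contrary to (\ref{prod}).

In the first case, (\ref{type}) shows that $\sum F_j$ converges uniformly on $|z|\leq A$, with modulus at most
\[e^{dA}\Big\{C(32B+1)e^{16AB}+\sum_je^{-A|j|}\Big\}\leq e^{C_1AB}.\]
This holds for every $x$. So $p$ extends analytically to $|{\rm Im}\,z|<A$, and $|p(x+iu)|/p(x)=|F(iu)|\leq e^{C_1AB}$ there. The second case is symmetric. Hence
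\[\rho_p(C_1AB)\geq A\quad\text{or}\quad\rho_q(C_1AB)\geq B.\]
Given $r\geq1$, take $A=\rho_p(r)+j_0$ and $B=\rho_q(r)+j_0$. As $\rho_p,\rho_q$ are non-decreasing, we must have $C_1AB>r$. Since $\rho_p(1),\rho_q(1)>0$, we also have $AB\leq C\rho_p(r)\rho_q(r)$. This proves (iii).

\smallskip
{\it (iii) implies (ii)}. Let $\rho_p(r)\rho_q(r)\geq\delta r>0$ for $r\geq r_0$. By (\ref{decay}),
\[|f(s)g(t)|\leq\exp\{2r-\rho_p(r)|s|-\rho_q(r)|t|\}\leq\exp\{2r-2\sqrt{\delta r|st|}\}.\]
Take the geometric mean of the first bound at $r=r_0$ and the second at $r=r_0+\delta|st|/4$. For some $\ep>0$ this gives
\[|f(s)g(t)|\leq C\exp\{-\delta|st|/4-\ep|s|-\ep|t|\}.\]
Therefore
\[P_c(x,y)=\frac1{4\pi^2}\iint e^{-isx-ity-cst}f(s)g(t)\,ds\,dt\]
is real and analytic in $(c,x,y)$ for $|c|<\delta/4$. It satisfies $\partial_cP=\partial_x\partial_yP$ and $P_0(x,y)=p(x)q(y)$. It suffices to show that $P_c\geq0$ for small $|c|$. As in the saddle point method, we remove the local slopes of $\log p$ and $\log q$ before expanding in $c$.

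The function (\ref{F}) satisfies $|F(w)|\leq e^{r+L(2+|w|)}$ for complex $|w|<\rho_p(r)$. Cauchy's estimates with $r=r_0$ bound $F'(0)$ and $F''(0)$ uniformly in $x$. So $\ell_p=p'/p$ satisfies $|\ell_p(x)-a|\leq C$ and $|\ell_p'|\leq C$.

Now redefine $F$ by taking $a=\ell_p(x)$ in (\ref{F}). Then $|F(w)|\leq e^{r+C(1+|w|)}$ in the same disc. Take $r=k+r_0$ and recall that $\rho_p(r)\leq C(1+r)$. Cauchy's estimates give
\[|F^{(k)}(0)|\leq k!\,C^k\rho_p(k+r_0)^{-k},\qquad k\geq1.\]
The analogous bound holds for $G$, defined with the slope $b=\ell_q(y)$. Hence, uniformly in $x,y$,
\be\label{coef}
|F^{(k)}(0)G^{(k)}(0)|/k!\leq k!\,C^{2k}(\delta k)^{-k}\leq C_2^k.
\ee
For fixed $x,y$ put
\[H(c,u,v)=e^{cab-au-bv}\,\frac{P_c(x+u-cb,\,y+v-ca)}{p(x)q(y)}.\]
Differentiation shows that $\partial_cH=\partial_u\partial_vH$, and $H(0,u,v)=F(u)G(v)$. Thus $H(c,0,0)$ is analytic on $(-\delta/4,\delta/4)$, and its Taylor series at zero is
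\[1+\sum_{k\geq1}c^kF^{(k)}(0)G^{(k)}(0)/k!.\]
By (\ref{coef}) and the identity theorem, $H(c,0,0)\geq1/2$ for $|c|<\min\{\delta/4,1/(3C_2)\}$. For these $c$ and all $x,y$,
\[P_c\big(x-c\ell_q(y),\,y-c\ell_p(x)\big)>0.\]
Since $\ell_p,\ell_q$ are Lipschitz, the contraction principle shows that for small $|c|$ these points cover the plane. This proves (ii). $\Box$

\medskip
For example, let $q(y)$ be proportional to $(y-\sin y)/y^3$. This density has exact order $(1+y^2)^{-1}$ and satisfies $|q(y+iv)|\leq Ce^{|v|}q(y)$, so $\rho_q(r)\geq r-C$. By Theorem 2 and Lemma 2, a regular density $p$ is a marginal of some dependent pair satisfying (\ref{gl}) iff $\rho_p(1)>0$. The Cauchy density qualifies, although it has no Gaussian component. Some restriction on $Y$ is therefore needed in the following characterization.

\begin{theorem}
(a) An arbitrary distribution has a Gaussian component iff it is the distribution of $X$ in a dependent pair $(X,Y)$, with $Y$ sub-Gaussian, for which (\ref{ind}) holds for all $n$. If its characteristic function vanishes on no interval, any single $n\geq3$ suffices.

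(b) Fix $n\geq3$. Suppose that a distribution has light tails or a regular density, and that its characteristic function vanishes on no interval. Then it has a Gaussian component iff (\ref{ind}) holds for some dependent pair with both marginals equal to it.
\end{theorem}
The hypotheses of (b) hold for all sub-Gaussian laws and all log-concave densities, since their characteristic functions are analytic on the real line.

\medskip\noindent
{\it Proof of Theorem 3}. Let $X=U+\xi$. Take $Y=\xi$ in (a), and $Y=U'+\xi$ in (b), where $U'\cong U$ is independent of $(U,\xi)$. Then (\ref{gl}) holds with $c={\rm var}(\xi)>0$. The pair is dependent and satisfies (\ref{ind}) by Lemma 1.

Conversely, in each case Lemma 1 gives (\ref{gl}), and $c\neq0$ because the pair is dependent. Theorem 1 settles (a) and the case of light tails in (b). If both marginals have a regular density $p$, Theorem 2 gives
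\be\label{sqrt}
\liminf_{r\to\infty}\rho_p(r)/\sqrt r>0.
\ee
Since $\rho_{\ph_1}(r)=\sqrt{2r}$, a second application of Theorem 2 shows that some $c\neq0$ is admissible for $(f,e^{-t^2/2})$. By Theorem 1, $\gamma(X)>0$. $\Box$

\medskip
Together with (\ref{suff}), the last step also shows that a regular density has a Gaussian component iff (\ref{sqrt}) holds.

Relation (\ref{gl}) has a regression form as well, in the manner of Lukacs (1942) and of Theorem 3 in Kagan (2019). Suppose that second moments are finite and $h$ has no zeros, and let $s_{XY}$ be the unbiased sample covariance. For $n\geq2$,
\[E\{s_{XY}\,e^{in(s\bar X+t\bar Y)}\}=-h^n\,\partial_s\partial_t\log h.\]
Under these assumptions, (\ref{gl}) is therefore equivalent to $E(s_{XY}|\bar X,\bar Y)=c$.

\medskip
It remains to show that the tail condition is sharp. Let $\omega\geq0$ be non-decreasing on $[0,\infty)$. If $\limsup\omega(x)/x^2>0$, then $Ee^{\omega(|X|)}<\infty$ implies light tails. For every other $\omega$, this moment condition cannot replace light tails in Theorem 3(b) or in the second claim of Theorem 1.

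\begin{theorem}
Let $\omega\geq0$ be non-decreasing with $\omega(x)=o(x^2)$. There is a random variable $X$ without a Gaussian component such that $Ee^{\omega(|X|)}<\infty$, its characteristic function $f$ is entire, and every $c\in[-1,1]$ is admissible for $(f,f)$.
\end{theorem}
{\it Proof of Theorem 4}. Increasing $\omega$, assume $\omega(x)\geq x^{3/2}$. The moment condition then makes $f$ entire. Choose positive weights $\pi_2,\pi_3,\ldots$ with sum 1 so that the density $m=\sum_{l\geq2}\pi_l\ph_l$ satisfies $\int e^{2\omega(|x|)}m(x)\,dx<\infty$. The required density will be a sum of exponential tilts of $m$, some with negative coefficients.

Fix $|c|\leq1$. For integers $T,S\geq2$ let
\[N_{T,S}(x,y)=\ph_T(x)\,\ph_{S-c^2/T}(y-cx/T)\]
be the Gaussian density with variances $T,S$ and covariance $c$. The density $N=\sum_{T,S}\pi_T\pi_SN_{T,S}$ is symmetric in $x,y$ and has Fourier transform $\hat m(s)\hat m(t)e^{-cst}$. We claim that for every integer $l\geq2$ and all $x,y,w$,
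\be\label{conv}
N(x,y)\leq C_l\,e^{w^2/l}\sqrt{N(x,y+w)N(x,y-w)},\qquad C_l=1+\sqrt l/\pi_l.
\ee
Since $S-c^2/T\geq S/2$, each $N_{T,S}$ with $S\geq l$ satisfies (\ref{conv}) without the factor $C_l$. By the Cauchy--Schwarz inequality, so does the part $N^*$ of $N$ with $S\geq l$. For $S<l$ one has $N_{T,S}\leq\sqrt l\,N_{T,l}$. Hence $N^*\leq N\leq C_lN^*$, which proves (\ref{conv}).

For each $k\geq1$ choose $a_k>0$ so large that
\be\label{eps}
\ep_k=e^{-a_k^2/(4k)}/C_{4k}\quad\text{satisfies}\quad\ep_ke^{a_k^2/(2k)}\geq6.
\ee
A {\it block of type $k$} is a function
\[B(x)=\eta\,m(x)e^{bx}\big(1-\ep_k\lambda e^{a_kx}+\lambda^2e^{2a_kx}\big),\qquad\eta,\lambda>0,\ b\in\mathbb R.\]
It is positive because $\ep_k<1$.

Let $B,B'$ be any two blocks, with parameters $\eta,\lambda,b,a,\ep$ and $\eta',\lambda',b',a',\ep'$. We show that $\hat B(s)\hat B'(t)e^{-cst}$ is the Fourier transform of a non-negative function. A change of variables shows that
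\[\Phi_{u,v}(x,y)=e^{ux+vy+cuv}N(x+cv,\,y+cu)\]
has Fourier transform $\hat m(s-iu)\hat m(t-iv)e^{-cst}$. Put
\[z_{\mu\nu}=\lambda^\mu(\lambda')^\nu\,\Phi_{b+\mu a,\,b'+\nu a'}(x,y),\qquad\mu,\nu=0,1,2.\]
The function in question is $\eta\eta'$ times
\be\label{nine}
z_{00}+z_{02}+z_{20}+z_{22}-\ep(z_{10}+z_{12})-\ep'(z_{01}+z_{21})+\ep\ep'z_{11}.
\ee
By (\ref{conv}), the definition of $\ep_k$ and the symmetry of $N$,
\[\ep z_{1\nu}\leq\sqrt{z_{0\nu}z_{2\nu}}\leq\frac{z_{0\nu}+z_{2\nu}}2,\qquad
\ep'z_{\mu1}\leq\frac{z_{\mu0}+z_{\mu2}}2.\]
So (\ref{nine}) is non-negative. Summing over pairs of blocks, we conclude that every $|c|\leq1$ is admissible for $(f,f)$ whenever the density of $X$ is a countable sum of blocks.

Let $\mathcal G_k$ be the set of integrable $P\geq0$ for which $\hat P(s)e^{s^2/(2k)}$ is positive definite. It is closed in $L^1$. We choose blocks $B_k$ of type $k$ inductively so that $P_k=B_1+\ldots+B_k$ lies at a positive $L^1$ distance $\delta_k$ from $\mathcal G_k$ and
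\be\label{mass}
\int e^{\omega(|x|)}B_k(x)\,dx\leq2^{-k}\min(1,\delta_1,\ldots,\delta_{k-1}).
\ee
Start from $P_0=0$. At step $k$ write $v=1/k$ and $a=a_k$, and take $b$ larger than all exponents occurring in $P_{k-1}$. Fix $\eta$ so small that (\ref{mass}) holds for every $\lambda\leq1$. Put
\[\tilde m=\sum_{l\geq2}\pi_l\ph_{l-v},\qquad\psi_u(x)=e^{ux-vu^2/2}\,\tilde m(x-vu).\]
Then $(\psi_u*\ph_v)(x)=e^{ux}m(x)$. Hence $P_k=\tilde P*\ph_v$, where the continuous integrable function $\tilde P$ is obtained from $P_k$ by replacing each $e^{ux}m(x)$ with $\psi_u(x)$. By uniqueness of Fourier transforms, $P_k\notin\mathcal G_k$ as soon as $\tilde P$ is negative somewhere.

Since $\tilde m$ decreases on $[0,\infty)$,
\be\label{order}
\psi_{u'}(x)/\psi_u(x)\to0\quad\text{as }x\to\infty,\quad\text{if }u'<u.
\ee
There are arbitrarily large $x$ with
\[\tilde m(x-vb)\,\tilde m(x-vb-2va)\leq4\,\tilde m(x-vb-va)^2.\]
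Otherwise the second differences of $\log\tilde m$ with step $va$ would eventually exceed $\log4$, and $\tilde m$ would be unbounded. At such an $x$,
\[\psi_{b+a}(x)\geq\tfrac12e^{va^2/2}\sqrt{\psi_b(x)\psi_{b+2a}(x)}.\]
Take $\lambda=\{\psi_b(x)/\psi_{b+2a}(x)\}^{1/2}$. By (\ref{eps}), the contribution of $B_k$ to $\tilde P(x)$ is
\[\eta\{2\psi_b(x)-\ep_k\lambda\psi_{b+a}(x)\}\leq-\eta\,\psi_b(x).\]
By (\ref{order}), the earlier blocks contribute $o(\psi_b(x))$, and $\lambda\to0$ as $x\to\infty$. A large enough $x$ therefore gives both $\lambda\leq1$ and $\tilde P(x)<0$. This completes the induction.

By (\ref{mass}), the sum $P=\sum_kB_k$ satisfies $\int e^{\omega(|x|)}P\,dx\leq1$ and $\int|P-P_k|\,dx<\delta_k$ for every $k$. So $P$ belongs to no $\mathcal G_k$, and the density $P/\int P$ has all the required properties. $\Box$

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

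Ingham, A. E. A note on Fourier transforms. {\it J. London Math. Soc.}, {\bf 9} (1934), 29--32.

Lukacs, E. A characterization of the normal distribution. {\it Ann. Math. Stat.}, {\bf 13} (1942), 91--93.

Reiers{\o}l, O. Identifiability of a linear relation between variables which are subject to error. {\it Econometrica}, {\bf 18} (1950), 375--389.

Kagan, A. M., Linnik, Yu. V., Rao, C. R. On a characterization of the normal law based on a property of the sample average. {\it Sankhy\=a}, {\bf A 27} (1965), 405--406.

Kagan, A. M., Linnik, Yu. V., Rao, C. R. {\it Characterization Problems in Mathematical Statistics}. Wiley, N. Y. (1973).

Linnik, Yu. V., Ostrovskii, I. V. {\it Decomposition of Random Variables and Vectors}. Amer. Math. Soc., Providence (1977).

Torgersen, E. {\it Comparison of Statistical Experiments}. Cambridge Univ. Press (1991).

Bar-Lev, S. K., Kagan, A. M. Bivariate distributions with Gaussian-type dependence structure. {\it Comm. Statist. Theory Methods}, {\bf 38} (2009), 2669--2676.

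Kagan, A. M., Klebanov, L. B. A class of multivariate distributions related to distributions with a Gaussian component. {\it IMS Collections}, {\bf 7} (2010), 105--112.

Klebanov, L. B., Volchenkova, I. V., Kakosyan, A. V. On a characterization of infinitely divisible distributions with Gaussian component. arXiv:1508.05728 (2015).

Kagan, A. M., Sz\'ekely, G. J. An analytic generalization of independence and identical distributiveness. {\it Statist. Probab. Lett.}, {\bf 110} (2016), 244--248.

Il'inskii, A. On notions of $Q$-independence and $Q$-identical distributiveness. {\it Statist. Probab. Lett.}, {\bf 140} (2018), 33--36.

Kagan, A. M. The KLR-theorem revisited. arXiv:1902.06800 (2019).

\end{document}
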